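\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{\bf Sharp limits on exact recovery by the group-sparse relaxation of polynomial systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To find an $s$-sparse solution of $N$ polynomial equations of degree $d$ in $n$ variables, Lauer and Ohlsson treat the monomials as unknowns and minimize an $\ell_1/\ell_2$-norm with one group per variable. This paper studies when that relaxation is exact, i.e., returns the monomials of the solution. For fixed $d\ge2$ and large $s$, we identify an explicit threshold $N_*$ of order $sn^{d-1}$. With at most $(1-\varepsilon)N_*$ equations, \emph{every} coefficient matrix with columns of nearly equal norms fails on all but an exponentially small fraction of the $s$-sparse sign vectors. With $(1+\varepsilon)N_*$ equations, a Gaussian matrix recovers all $s$-sparse vectors with high probability. At any fixed ratio $s/n\in(0,1)$, plain $\ell_1$-minimization with a Gaussian matrix has a strictly lower threshold. We also show that the mutual coherence condition stated by Lauer and Ohlsson for the group-sparse relaxation is not sufficient, and replace it by one that is best possible when $n\ge(d+1)s$. Nonnegativity constraints on the even monomials improve neither threshold of the relaxation.
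\end{abstract}

\section{Introduction}

A system of polynomial equations becomes linear once every monomial is regarded as a separate unknown. After removing the constant terms, $N$ equations of degree $d$ in $n$ variables read $A\phi(x)=y$, where $\phi(x)\in\R^M$ lists the monomials of degrees $1$ to $d$ and $M\sim n^d/d!$. This linear system is usually underdetermined, but a sparse $x$ yields a sparse $\phi(x)$, which can be sought by basis pursuit.

Lauer and Ohlsson \cite{LO13} observed that the zeros of $\phi(x)$ come in groups. If $x_j=0$, then $\phi(x)$ vanishes on the set $I_j$ of monomials containing $x_j$. They proposed the relaxation
\begin{equation}\tag{G}
\min_{\phi\in\R^M}\ \sum_{j=1}^n\|(W\phi)_{I_j}\|_2\qquad\text{s.t.}\quad A\phi=y,
\end{equation}
where $W$ is the diagonal matrix of the column norms of $A$. We write (G+) for their variant in which the monomials with only even exponents are constrained to be nonnegative, and (L) for the minimization of $\|W\phi\|_1$ subject to $A\phi=y$. A program \emph{recovers} $x_0$ if $\phi(x_0)$ is its unique solution for $y=A\phi(x_0)$. The recovery conditions of \cite{LO13} involve the mutual coherence of $A$. Its authors note that these are pessimistic, and ask whether (G+) admits weaker ones.

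The present paper determines how far such guarantees can go. For a sparsity level $s$, let
\begin{equation}\label{eq:Nstar}
N_*=\psi_d\Big(\frac sn\Big)\frac{n^d}{d!},\qquad
\psi_d(\rho)=\sum_{r=0}^d\binom dr\rho^{d-r}(1-\rho)^r\,\frac{d\rho}{d\rho+r(1-\rho)}.
\end{equation}
The main result, in Sect.~\ref{sec:lower}, holds for fixed $d\ge2$ and large $s$. If $A$ has columns of nearly equal norms and at most $(1-\varepsilon)N_*$ rows, then (G) and (G+) fail on almost every vector with $s$ nonzero entries equal to $\pm1$. Nothing else is assumed about $A$. Section~\ref{sec:gauss} shows that $(1+\varepsilon)N_*$ Gaussian equations recover all $s$-sparse vectors at once. Thus, within this class of matrices, no design improves on random coefficients, even in the leading constant.

For $s\ll n$ we have $N_*\sim sn^{d-1}/d!$, although $\phi(x_0)$ has only about $s^d/d!$ nonzero entries. In fact, at every fixed ratio $s/n\in(0,1)$, (L) with Gaussian coefficients needs fewer equations than (G) does with its best matrix in the class.

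Section~\ref{sec:coh} turns to the coherence $\mu$. A system with four variables shows that Theorems~3 and~4 and Corollary~1 of \cite{LO13} are false as stated. We give a correct condition and prove that it is optimal for both (G) and (G+) when $n\ge(d+1)s$. It requires $1/\mu$ of order $s^{(d+1)/2}n^{(d-1)/2}$ instead of $sn^{(d-1)/2}$. In this range, the question on (G+) therefore has a negative answer.

The closest earlier results are of two kinds. For \emph{Gaussian} matrices, phase transitions are known for $\ell_1$-minimization \cite{DT09}, for disjoint blocks \cite{Sto09,Sto13} and, in terms of descent cones, for general convex costs \cite{CRPW12,ALMT14}. The formula $\psi_1(\rho)=2\rho-\rho^2$ coincides with the threshold for long disjoint blocks \cite{Sto09,DJM13}. A different norm for overlapping groups is analyzed in \cite{RRN11}, and lower bounds for lifted quadratic programs with random equations appear in \cite{LV13,OJFEH15}. For \emph{arbitrary} matrices, recovering all signals with $s$ out of $n$ disjoint blocks of length $b$ takes order $sb+s\log(en/s)$ equations \cite{ADR16,DU18}. Such bounds come from counting dimensions and packing signals, which here suggests only $s^d+s\log(en/s)$ equations. Our proof instead compares the leverage scores of $A$ under weights adapted to different supports. The matching upper bound uses the standard Gaussian width method \cite{Sto09,CRPW12}.

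Like the recovery theorems of \cite{LO13}, our results concern the convex programs without reweighting and the whole vector $\phi(x_0)$. The latter point matters: $n$ purely linear equations can fix the linear part of every feasible point without making the relaxation exact.

\section{Polynomial basis pursuit}

Throughout, $d\ge2$ and $1\le s<n$. Monomials are indexed by $\alpha$, the columns of $A$ are $A_\alpha$, and $w_\alpha=\|A_\alpha\|$, where $\|\cdot\|$ is the Euclidean norm. The vector $z_I$ agrees with $z$ on $I$ and vanishes elsewhere. The cost of (G) is $F(W\phi)$, with
\[
F(z)=\sum_{j=1}^n\|z_{I_j}\|.
\]
Any vector recovered by (G) is also recovered by (G+).

Given a set $S$ of $s$ variables, let $r(\alpha)$ be the number of distinct variables of $\alpha$ outside $S$, and let $J_S=\{\alpha:r(\alpha)=0\}$. For $j\in S$,
\[
|J_S|=M_s:=\binom{s+d}{d}-1,\qquad |I_j\cap J_S|=m_s:=\binom{s+d-1}{d-1}.
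\]
In particular, $M=M_n$ and each group has $m=m_n$ elements. For $1\le r\le d$, there are $\binom{s+d}{d-r}$ monomials whose variables outside $S$ are $r$ prescribed ones. We will use two facts on the overlap of the groups:
\begin{align}
\Big\|\sum_jv_j\Big\|^2&\le d\sum_j\|v_j\|^2\quad\text{if each $v_j$ is supported on $I_j$},\label{eq:overlap}\\
\sum_{\alpha\notin J_S}f_\alpha&=\sum_{j\notin S}\ \sum_{\alpha\in I_j}\frac{f_\alpha}{r(\alpha)}\quad\text{for all }f\in\R^M.\label{eq:split}
\end{align}
With $a_r=r(n-s)/(ds)$, the threshold \eqref{eq:Nstar} satisfies
\begin{equation}\label{eq:Nsum}
N_*=\sum_{r=0}^d\frac{s^{d-r}(n-s)^r}{(d-r)!\,r!\,(1+a_r)}\ \ge\ \frac{sn^{d-1}}{d!},
\end{equation}
since $1+a_r\le n/s$.

Let $T$ be the set of products of $d$ distinct variables, identified with the $d$-subsets of $\{1,\dots,n\}$. These monomials are not constrained in (G+).

\begin{definition}\label{def:bal}
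For $\gamma\in(0,1]$, the matrix $A$ is \emph{$\gamma$-balanced} if, after multiplying it by a positive scalar, $1\le w_\alpha\le1+\gamma$ for $\alpha\in T$ and $w_\alpha\le2$ for $\alpha\notin T$.
\end{definition}

Columns outside $T$ may vanish, so purely nonlinear systems are allowed.

\section{Lower bound for arbitrary coefficients}\label{sec:lower}

Let $X_s$ be the set of vectors in $\{-1,0,1\}^n$ with exactly $s$ nonzero entries.

\begin{theorem}\label{thm:lower}
For all $d\ge2$ and $\varepsilon\in(0,1)$, there are $c>0$ and $s_0$ with the following property. Let $s_0\le s<n$ and let $A$ be any $c$-balanced matrix with
\[
N\le(1-\varepsilon)N_*
\]
rows. Then, for all but a fraction $e^{-cs}$ of the $x_0\in X_s$, there is a $\phi'$ that agrees with $\phi(x_0)$ outside $T$ and satisfies
\[
A\phi'=A\phi(x_0),\qquad F(W\phi')\le(1-c)F(W\phi(x_0)).
\]
In particular, neither {\rm(G)} nor {\rm(G+)} recovers these vectors.
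\end{theorem}

The proof relies on three lemmas. Recovery on a support $S$ forces the monomials inside $S$ to have leverage scores close to one (Lemma~\ref{lem:light}). Removing variables from $S$ lowers these scores by a controlled amount (Lemma~\ref{lem:compare}). Any monomial can be brought inside the smaller support by completing it, while the scores sum to at most $N$. This limits the number of good supports (Lemma~\ref{lem:heavy}).

\subsection{Weighted leverage scores}

Set $\eta=\varepsilon/(2d+2)$ and $\gamma=\eta^2/14$, and let $A$ be $\gamma$-balanced and scaled as in Definition~\ref{def:bal}. Let $B$ be the matrix with columns $A_\alpha/w_\alpha$, $\alpha\in T$. For any set $U$ of variables, let $\Omega_U$ be the diagonal matrix with entries
\[
\omega_\alpha(U)=1+a_{|\alpha\setminus U|}/\eta,\qquad\alpha\in T.
\]
The numbers $a_r$ always refer to the fixed $s$, whatever the size of $U$. Let $P_U$ be the orthogonal projector onto the row space of $B\Omega_U^{-1/2}$. Its diagonal entries $\ell_\alpha(U)\in[0,1]$ are the \emph{leverage scores}, and
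\begin{equation}\label{eq:lev}
\sum_{\alpha\in T}\ell_\alpha(U)\le N,\qquad
\ell_\alpha(U)=\max_{u\in\operatorname{row}(B)\setminus\{0\}}\ \frac{u_\alpha^2/\omega_\alpha(U)}{\sum_{\beta\in T}u_\beta^2/\omega_\beta(U)}.
\end{equation}
A set $S$ of $s$ variables is called \emph{heavy} if the mean of $\ell_\alpha(S)$ over the $K=\binom sd$ monomials $\alpha\subseteq S$ of $T$ is at least $1-\eta$.

\begin{lemma}\label{lem:light}
Let $s$ be large enough that $4(M_s-K)\le\gamma K$, and let $S$ be an $s$-set that is not heavy. Let $x_0\in X_s$ have support $S$ and independent uniform signs. With probability at least $1-\exp(-\gamma^2s/(512d^2))$, there is a $\phi'$ that agrees with $\phi(x_0)$ outside $T$ and satisfies
\[
A\phi'=A\phi(x_0),\qquad F(W\phi')^2\le(1-\eta^2/2)\,F(W\phi(x_0))^2.
\]
\end{lemma}

\begin{proof}
Write $P=P_S$ and $\Omega=\Omega_S$. Let $z\in\R^T$ be the restriction of $W\phi(x_0)$ to $T$, and put $z'=\Omega^{-1/2}Pz$. Since $\omega_\alpha(S)=1$ on the support of $z$,
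\[
Bz'=B\Omega^{-1/2}Pz=B\Omega^{-1/2}z=Bz.
\]
Replacing the entries of $\phi(x_0)$ on $T$ by $z'_\alpha/w_\alpha$ thus gives a $\phi'$ with $A\phi'=A\phi(x_0)$.

We use the usual quadratic majorization of a sum of norms \cite{BJMO12}. Let $\tau_j=1$ for $j\in S$ and $\tau_j=1+(n-s)/(\eta s)$ otherwise. Then $\sum_j1/\tau_j\le(1+\eta)s$, and $\sum_{j\in\alpha}\tau_j=d\,\omega_\alpha(S)$ for $\alpha\in T$. By Cauchy--Schwarz,
\[
F(W\phi')^2\le\Big(\sum_j\frac1{\tau_j}\Big)\sum_j\tau_j\|(W\phi')_{I_j}\|^2
\le(1+\eta)\,sd\,\big(\|Pz\|^2+4(M_s-K)\big),
\]
where the last term accounts for $J_S\setminus T$. Also $F(W\phi(x_0))^2\ge s^2\binom{s-1}{d-1}=sdK$. Hence, with $Z=\|Pz\|^2$,
\begin{equation}\label{eq:ratio}
\frac{F(W\phi')^2}{F(W\phi(x_0))^2}\le(1+\eta)\Big(\frac ZK+\gamma\Big).
\end{equation}
Distinct entries of $z$ are uncorrelated and centered, so
\[
\E Z=\sum_{\alpha\subseteq S}w_\alpha^2\,\ell_\alpha(S)\le(1+3\gamma)(1-\eta)K.
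\]
Let $Z^{(j)}$ be the value of $Z$ after flipping the sign of variable $j\in S$. The flip replaces $z$ by $z-2z_{I_j}$, so $Z-Z^{(j)}\le4\langle Pz,z_{I_j}\rangle$. We have $\|z_{I_j}\|^2\le4dK/s$ and $\sum_j\|(Pz)_{I_j}\|^2\le d\|z\|^2\le4dK$. Therefore
\[
\sum_{j\in S}(Z-Z^{(j)})_+^2\le V:=256\,d^2K^2/s.
\]
Any function of independent signs that obeys such a bound everywhere satisfies $\Pr(Z>\E Z+t)\le e^{-t^2/(2V)}$ \cite[Theorem~6.7]{BLM13}. Take $t=\gamma K$. With the stated probability, the right-hand side of \eqref{eq:ratio} is at most
\[
(1+3\gamma)(1-\eta^2)+2\gamma(1+\eta)\le1-\eta^2+7\gamma=1-\eta^2/2.\qedhere
\]
\end{proof}

\subsection{Counting the heavy supports}

For $\alpha\in T$ and $r=|\alpha\setminus U|$, define the rescaled and truncated score
\[
h_\alpha(U)=\min\{(1+a_r)\,\ell_\alpha(U),\ 2\}.
\]

\begin{lemma}\label{lem:compare}
Let $U\subseteq S$, let $\alpha\subseteq S$ belong to $T$, and let $r=|\alpha\setminus U|$. Then
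\[
h_\alpha(U)\ge1-\eta+b_r\big(\ell_\alpha(S)-(1-\eta)\big),\qquad b_r=\frac{1+a_r/\eta}{1+a_r}.
\]
\end{lemma}

\begin{proof}
Put $t=\ell_\alpha(S)$. Take a maximizer $u$ in \eqref{eq:lev} for $S$, scaled so that the denominator is one. Then $u_\alpha^2=t$. Since $\omega_\beta(U)\ge\omega_\beta(S)$ for all $\beta$, we have $\sum_{\beta\ne\alpha}u_\beta^2/\omega_\beta(U)\le1-t$. Using the same $u$ for $U$ gives
\[
(1+a_r)\,\ell_\alpha(U)\ge\frac{(1+a_r)\,t}{1+(1-t)a_r/\eta}.
\]
The right-hand side is convex in $t\in[0,1]$. At $t=1-\eta$ it has value $1-\eta$ and slope $b_r\le1/\eta$. It lies above its tangent at that point, and this tangent is at most $2$ on $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Assume that $N\le(1-\varepsilon)N_*$ and $k:=\lfloor\eta s\rfloor\ge d$. Then at most a fraction $\exp(-\eta^2k/(8d^2))$ of the $s$-sets are heavy.
\end{lemma}

\begin{proof}
Draw a uniform $s$-set $S$ and then a uniform subset $U\subset S$ of size $s-k\ge d$. For $0\le r\le d$, let $Y_r$ be the mean of $h_\alpha(U)$ over the $\alpha\subseteq S$ in $T$ with $|\alpha\setminus U|=r$. Set
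\[
q_r=\frac1{1+a_r}\binom{s-k}{d-r}\binom{n-s+k}{r},\qquad Q=\sum_{r=0}^dq_r,\qquad Y=\frac1Q\sum_{r=0}^dq_rY_r.
\]

First, condition on $S$. Drawing $U$ and then a uniform $\alpha\subseteq S$ with $|\alpha\setminus U|=r$ yields a uniform $d$-subset of $S$. Lemma~\ref{lem:compare} thus gives
\begin{equation}\label{eq:givenS}
\E[Y\mid S]\ge1-\eta\quad\text{whenever $S$ is heavy}.
\end{equation}

Next, condition on $U$. Now $S\setminus U$ is a uniform $k$-subset of the complement of $U$. So $\E[Y_r\mid U]$ is the mean of $h_\alpha(U)$ over \emph{all} $\alpha\in T$ with $|\alpha\setminus U|=r$. There are $(1+a_r)q_r$ of these, and \eqref{eq:lev} gives $\E[Y\mid U]\le N/Q$. Since $d\le k\le\eta s$,
\[
\binom{s-k}{d-r}\ge\frac{((1-2\eta)s)^{d-r}}{(d-r)!},\qquad\binom{n-s+k}{r}\ge\frac{(n-s)^r}{r!}.
\]
Hence $Q\ge(1-2\eta)^dN_*$ by \eqref{eq:Nsum}. As $(1-2\eta)^{d+1}\ge1-\varepsilon$, we obtain
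\begin{equation}\label{eq:givenU}
\E[Y\mid U]\le1-2\eta\quad\text{for every }U.
\end{equation}

With $U$ fixed, exchanging one element of $S\setminus U$ replaces a fraction $r/k$ of the terms of $Y_r$. These terms lie in $[0,2]$, so $Y$ changes by at most $2d/k$. The martingale that reveals the $k$ elements one at a time then has increments bounded by $2d/k$. The Azuma--Hoeffding bound and \eqref{eq:givenU} give, for $\theta>0$,
\[
\E e^{\theta Y}\le\exp\big(\theta(1-2\eta)+2d^2\theta^2/k\big).
\]
On the other hand, Jensen's inequality and \eqref{eq:givenS} give $\E e^{\theta Y}\ge e^{\theta(1-\eta)}\Pr(S\text{ is heavy})$. The choice $\theta=\eta k/(4d^2)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $M_s/K\to1$ as $s\to\infty$, Lemmas~\ref{lem:light} and~\ref{lem:heavy} both apply for $s\ge s_0(d,\varepsilon)$. A uniform $x_0\in X_s$ has a uniform support and independent signs. It therefore satisfies the conclusion of Lemma~\ref{lem:light}, except with probability at most
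\[
\exp(-\eta^2k/(8d^2))+\exp(-\gamma^2s/(512d^2)).
\]
It remains to take $c\le\gamma$ small enough and $s_0$ large enough.
\end{proof}

\subsection{Unequal column norms}

Some assumption on the column norms is needed, since a matrix whose nonlinear columns vanish describes a linear system. However, a lower bound of order $sn$ holds as soon as no column is zero. For $d=2$, this is the order of $N_*$.

\begin{proposition}
Let $s\ge2$ and let $A$ have no zero column. If {\rm(G)} or {\rm(G+)} recovers every $x_0$ with $\|x_0\|_0\le s$, then $N\ge(s-1)(n-1)/4$.
\end{proposition}

\begin{proof}
Let $T'$ consist of the monomials $x_i^{d-1}x_j$ with $i\ne j$. There are at least $\binom n2$ of them, and none is constrained in (G+). Let $B'$ be the matrix of the corresponding normalized columns.

Fix an $s$-set $S$, an index $i\in S$ and signs $\sigma_j$ for $j\in S\setminus\{i\}$. Let $x$ have support $S$, with $x_i=t>0$ and $x_j=\sigma_j$, and put $z=W\phi(x)$. By optimality, some subgradient of $F$ at $z$ has its restriction to $T'$ in $\operatorname{row}(B')$. This subgradient is a sum $\sum_lu_l$, where $u_l$ is supported on $I_l$, $\|u_l\|\le1$, and $u_l=z_{I_l}/\|z_{I_l}\|$ for $l\in S$. Each monomial of $T'$ lies in two groups, so the restriction has squared norm at most $2n$.

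As $t\to\infty$, the monomial $x_i^d$ dominates $z_{I_i}$ and $x_i^{d-1}x_j$ dominates $z_{I_j}$. Passing to a convergent subsequence gives $v(\sigma)\in\operatorname{row}(B')$ with $\|v(\sigma)\|^2\le2n$ and with entry $\sigma_j$ at $x_i^{d-1}x_j$.

For uniform signs, $v_j=\E[\sigma_jv(\sigma)]$ has entry $1$ at that monomial, and $\sum_j\|v_j\|^2\le2n$ by Bessel's inequality. The corresponding diagonal entry of the projector onto $\operatorname{row}(B')$ is at least $1/\|v_j\|^2$. By convexity, the mean of these $s-1$ entries is at least $(s-1)/(2n)$. Averaging over $S$ and $i$ gives the same bound for the mean over $T'$. The trace of the projector is at most $N$, so $N\ge\binom n2(s-1)/(2n)$.
\end{proof}

\section{Gaussian coefficients}\label{sec:gauss}

In this section, $A$ has independent standard Gaussian entries and $g$ is a standard Gaussian vector in $\R^M$. The width of a set $\mathcal C$ of unit vectors is $\mathrm w(\mathcal C)=\E\sup_{\delta\in\mathcal C}\langle g,\delta\rangle$. Gordon's theorem \cite[Theorem~9.21]{FR13} implies that, if $\mathrm w(\mathcal C)<\sqrt{N-1}$,
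\begin{equation}\label{eq:gordon}
\Pr(\ker A\cap\mathcal C\ne\emptyset)\le\exp\big(-(\sqrt{N-1}-\mathrm w(\mathcal C))^2/2\big).
\end{equation}
We also use a standard consequence of Gaussian concentration \cite{BLM13}: if $f_1,\dots,f_L$ are $1$-Lipschitz functions of $g$, then
\begin{equation}\label{eq:max}
\E\max_if_i\le\max_i\E f_i+\sqrt{2\log L},\qquad\operatorname{Var}\big(\max_if_i\big)\le1.
\end{equation}

\subsection{$\ell_1/\ell_2$-minimization method}

The next result shows that the constant in Theorem~\ref{thm:lower} is sharp.

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $\varepsilon,\gamma\in(0,1)$, there are $c>0$ and $s_0$ with the following property. If $s_0\le s<n$ and $N\ge(1+\varepsilon)N_*$, then, with probability at least $1-e^{-cN}$, the Gaussian matrix $A$ is $\gamma$-balanced and both {\rm(G)} and {\rm(G+)} recover every $x_0\in\R^n$ with $\|x_0\|_0\le s$.
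\end{theorem}

\begin{proof}
We may decrease $\gamma$ so that $1+5\gamma<\sqrt{1+\varepsilon}$. All $o(\cdot)$ terms refer to $s\to\infty$, uniformly in $n>s$. By \eqref{eq:Nsum}, both $s\log n$ and $m_s$ are $o(N_*)$. In particular $\log M=o(N)$. Concentration of the column norms then shows that, after rescaling, all $w_\alpha$ lie in $[1,1+\gamma]$, except with probability exponentially small in $N$. We work on this event.

\emph{Reduction to finitely many sets.} Suppose that (G) does not recover some $x_0$ supported in an $s$-set $S$. Then the cost at $\phi(x_0)+t\delta$ is at most the cost at $\phi(x_0)$, for some unit $\delta\in\ker A$ and some $t>0$.

List the monomials of degrees $0$ to $d-1$ in the variables of $S$, evaluate them at $x_0$, and normalize to get a unit vector $u\in\R^{m_s}$. For $j\in S$, let $E_j:\R^{m_s}\to\R^M$ be the isometry that sends the coordinate of a monomial to that of its product with $x_j$. Let $\sigma_j=\pm1$ be the sign of $x_{0j}$, chosen arbitrarily if $x_{0j}=0$. Then $\phi(x_0)_{I_j}$ is a nonnegative multiple of $e_j=\sigma_jE_ju$.

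Hence $W^2e_j/\|We_j\|$ is a subgradient of $\phi\mapsto\|(W\phi)_{I_j}\|$ at $\phi(x_0)$. It lies within $3\gamma$ of $e_j$. Replace $u$ by a nearest point $u'$ of a fixed $\gamma$-net of the unit sphere, and put $v=\sum_{j\in S}\sigma_jE_ju'$. This vector is supported on $J_S$. The subgradient inequality and \eqref{eq:overlap} give $\|v\|^2\le ds$ and
\begin{equation}\label{eq:cone}
\sum_{j\notin S}\|\delta_{I_j}\|+\langle v,\delta\rangle\le4\gamma\sqrt{ds}.
\end{equation}
Let $\mathcal C_{S,v}$ be the set of unit vectors satisfying \eqref{eq:cone}. These sets do not depend on $A$, and there are at most $(2n)^s(3/\gamma)^{m_s}=e^{o(N_*)}$ of them. It suffices that $\ker A$ avoids them all.

\emph{Width of one set.} Let $\theta_r=a_r/(1+a_r)$ and $f_\alpha=\theta_{r(\alpha)}g_\alpha$, so that $f$ vanishes on $J_S$. Set
\[
\Lambda=\max_{j\notin S}\Lambda_j,\qquad\Lambda_j^2=\sum_{\alpha\in I_j}\frac{f_\alpha^2}{r(\alpha)^2}.
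\]
By \eqref{eq:split}, $\langle f,\delta\rangle\le\Lambda\sum_{j\notin S}\|\delta_{I_j}\|$. Thus, for $\delta\in\mathcal C_{S,v}$,
\[
\langle g,\delta\rangle\le\|g-f-\Lambda v\|+4\gamma\sqrt{ds}\,\Lambda.
\]
As $\Lambda$ is independent of $g_{J_S}$,
\[
\E\|g-f-\Lambda v\|^2\le H:=\sum_\alpha(1-\theta_{r(\alpha)})^2+ds\,\E\Lambda^2,
\]
and so $\mathrm w(\mathcal C_{S,v})\le(1+4\gamma)\sqrt H$.

The $\Lambda_j$ are $1$-Lipschitz in $g$ and have a common second moment $\lambda_0^2$. By \eqref{eq:max}, $(\E\Lambda^2)^{1/2}\le\lambda_0+\sqrt{2\log n}+1$. By \eqref{eq:split}, $ds\lambda_0^2=\sum_{\alpha\notin J_S}\theta_{r(\alpha)}^2/a_{r(\alpha)}$. Therefore
\[
\sum_\alpha(1-\theta_{r(\alpha)})^2+ds\lambda_0^2=\sum_\alpha\frac1{1+a_{r(\alpha)}}
\le\sum_{r=0}^d\frac{\binom{n-s}r\binom{s+d}{d-r}}{1+a_r}\le\Big(1+\frac ds\Big)^dN_*.
\]
The triangle inequality now yields
\[
\sqrt H\le(1+d/s)^{d/2}\sqrt{N_*}+\sqrt{ds}\,\big(\sqrt{2\log n}+1\big)=(1+o(1))\sqrt{N_*}.
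\]

By \eqref{eq:max} again, the union of the sets $\mathcal C_{S,v}$ has width at most $(1+5\gamma)\sqrt{N_*}$ for large $s$. Applying \eqref{eq:gordon} completes the proof.
\end{proof}

\subsection{$\ell_1$-minimization method}

The classical Gaussian threshold of $\ell_1$-minimization, for one vector with a fraction $p$ of nonzero entries, is \cite{DT09,ALMT14}
\[
\chi(p)=\min_{t\ge0}\ \big[p(1+t^2)+(1-p)\zeta(t)\big],\qquad\zeta(t)=\E(|g_1|-t)_+^2.
\]
The vectors $\phi(x_0)$ have so few sign patterns that this threshold applies to all of them simultaneously.

\begin{proposition}\label{prop:l1}
Fix $d\ge2$ and $\rho\in(0,1)$. Then $\chi(\rho^d)<\psi_d(\rho)$. If $n\to\infty$, $s/n\to\rho$ and $N/M\to\beta>\chi(\rho^d)$, then, with probability tending to one, {\rm(L)} with a Gaussian matrix recovers every $x_0$ with $\|x_0\|_0\le s$.
\end{proposition}

\begin{proof}
The inequality is proved in Appendix~\ref{app}. For recovery, fix a small $\gamma>0$ and assume as above that all $w_\alpha$ lie in $[1,1+\gamma]$. Given $x_0$, choose $\sigma\in X_s$ that agrees in sign with its nonzero entries. Let $S$ be the support of $\sigma$ and $v=\phi(\sigma)$. If (L) does not recover $x_0$, then some unit $\delta\in\ker A$ satisfies
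\[
\|\delta_{J_S^c}\|_1+\langle v,\delta\rangle\le\gamma\sqrt{M_s}.
\]
Let $t$ attain the minimum in $\chi(\rho^d)$. Let $f$ vanish on $J_S$ and equal $g$ clipped to $[-t,t]$ elsewhere. Every such $\delta$ satisfies $\langle g,\delta\rangle\le\|g-f-tv\|+\gamma t\sqrt{M_s}$, and
\[
\E\|g-f-tv\|^2=M_s(1+t^2)+(M-M_s)\zeta(t)=(\chi(\rho^d)+o(1))M.
\]
There are at most $3^n=e^{o(M)}$ choices of $\sigma$. For $\gamma$ small enough, \eqref{eq:max} and \eqref{eq:gordon} give the result.
\end{proof}

Consequently, for $\chi(\rho^d)<\beta<\psi_d(\rho)$, (L) recovers every $s$-sparse vector from random equations, while (G) and (G+) fail on almost all of $X_s$ for every sufficiently balanced matrix. The gap is unbounded as $\rho\to0$. Indeed, $\psi_d(\rho)\ge\rho$, whereas $\zeta(t)\le e^{-t^2/2}$ gives $\chi(\rho^d)\le2\rho^d(1+d\log(1/\rho))$.

\section{Mutual coherence}\label{sec:coh}

Assume now that $A$ has no zero column, and let $\mu(A)=\max_{\alpha\ne\beta}|A_\alpha^TA_\beta|/(w_\alpha w_\beta)$.

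\subsection{A counterexample}

Theorem~3 of \cite{LO13} asserts that (G) and (G+) recover $x_0$ whenever
\begin{equation}\label{eq:old}
\|x_0\|_0<\frac1{2\sqrt m}\sqrt{1+\frac1{\mu(A)^2}}.
\end{equation}
Its proof rests on Lemma~2 of that paper, whose proof bounds the square of a sum by the sum of the squares. The assertion itself fails, as can be seen by adapting a regular simplex example from linear sparse recovery \cite{CWX10}.

Take $n=4$ and $d=2$, so that $M=14$ and $m=5$. Let $u_1,\dots,u_{10}\in\R^9$ be unit vectors with pairwise inner products $-1/9$; they sum to zero. Assign the columns $u_1,\dots,u_5$ to the monomials in $x_1,x_2$, and $-u_6,\dots,-u_{10}$ to those in $x_3,x_4$. Give the four remaining monomials orthonormal columns in four new dimensions. Then $\mu(A)=1/9$ and
\[
A\phi(1,1,0,0)=A\phi(0,0,1,1).
\]
Both vectors satisfy \eqref{eq:old}, which here reduces to $80<82$. On the feasible line $t\phi(1,1,0,0)+(1-t)\phi(0,0,1,1)$, the cost is $2\sqrt3(|t|+|1-t|)$, so both give minimizers. This contradicts the uniqueness claims of Theorems~3 and~4 and Corollary~1 of \cite{LO13}.

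\subsection{The exact threshold}

For $j\notin S$, the group $I_j$ contains $C_r=\binom{n-s-1}{r-1}\binom{s+d}{d-r}$ monomials with $r(\alpha)=r$. Define
\[
\kappa^2=\sum_{r=1}^d\frac{C_r}{r^2},\qquad\Theta=M_s+s\sqrt{m_s}\,\kappa.
\]
For quadratic equations, $\Theta=\frac s2\big(s+3+\sqrt{(s+1)(n+3s+7)}\big)$.

\begin{theorem}\label{thm:coh}
Let $d\ge2$ and $1\le s<n$.
\begin{enumerate}
\item[(i)] If $1+1/\mu(A)\ge\Theta$, then {\rm(G)} and {\rm(G+)} recover every $x_0$ with $\|x_0\|_0\le s$.
\item[(ii)] Let $n\ge(d+1)s$ and $\Theta'<\Theta$, and let $x_0\in\{0,1\}^n$ have $s$ nonzero entries. There is a matrix $A$ with unit columns and $1+1/\mu(A)>\Theta'$ for which $\phi(x_0)$ solves neither {\rm(G)} nor {\rm(G+)}. Moreover, the linear part of every solution differs from $x_0$.
\end{enumerate}
\end{theorem}

Part (ii) requires the following lemma.

\begin{lemma}\label{lem:corr}
Let $n\ge(d+1)s$, $|S|=s$ and $2\le L\le s\sqrt{m_s}\,\kappa$. There is a positive semidefinite matrix $\Gamma$, indexed by $J_S^c$, with unit diagonal, off-diagonal entries in $[-1/(L-1),0]$, and kernel spanned by $(1/r(\alpha))_\alpha$.
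\end{lemma}

\begin{proof}
By \eqref{eq:split} and $C_1>m_s$,
\[
\sum_{\alpha\notin J_S}\frac1{r(\alpha)^2}=(n-s)\sum_{r=1}^d\frac{C_r}{r^3}\ge\frac{n-s}d\big((d-1)C_1+\kappa^2\big)\ge2s\sqrt{C_1}\,\kappa\ge2L.
\]
For $0\le t\le(L-1)/L^2$, let $\pi_\alpha\in[0,1/L]$ solve $\pi_\alpha(1-\pi_\alpha)=t/r(\alpha)^2$. The sum of the $\pi_\alpha$ vanishes at $t=0$ and is at least $2(L-1)/L\ge1$ at the other endpoint. Choose $t$ so that it equals one.

Let $u$ be the unit vector with entries $\sqrt{\pi_\alpha}$, and let $D$ be diagonal with entries $(1-\pi_\alpha)^{-1/2}$. Then $\Gamma=D(I-uu^T)D$ is positive semidefinite with unit diagonal. Its off-diagonal entries are in the required range because $\pi_\alpha/(1-\pi_\alpha)\le1/(L-1)$. Its kernel is spanned by $D^{-1}u=(\sqrt t/r(\alpha))_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
(i) Let $S$ be an $s$-set containing the support of $x_0$, and let $z=W\phi(x_0)$. We must show that $F(z+\delta)>F(z)$ for every nonzero $\delta\in\ker(AW^{-1})$. Taking the inner product of $AW^{-1}\delta=0$ with each column gives the classical bound $\|\delta\|_1\ge(1+1/\mu(A))\|\delta\|_\infty$. Hence
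\begin{equation}\label{eq:mass}
\|\delta_{J_S^c}\|_1\ge(\Theta-M_s)\|\delta\|_\infty=s\sqrt{m_s}\,\kappa\,\|\delta\|_\infty.
\end{equation}
For $j\in S$ and $l\notin S$, the triangle and Cauchy--Schwarz inequalities give
\begin{align}
\|(z+\delta)_{I_j}\|&\ge\|(z+\delta)_{I_j\cap J_S}\|\ge\|z_{I_j}\|-\sqrt{m_s}\,\|\delta\|_\infty,\label{eq:in}\\
\|\delta_{I_l}\|&\ge\frac1\kappa\sum_{\alpha\in I_l}\frac{|\delta_\alpha|}{r(\alpha)}.\label{eq:out}
\end{align}
Summing, and using \eqref{eq:split} and \eqref{eq:mass}, we get $F(z+\delta)\ge F(z)$.

Suppose that equality holds, and fix $j\in S$. By \eqref{eq:mass}, $\delta_{I_l}\ne0$ for some $l\notin S$. Equality in \eqref{eq:out} forces all entries of $\delta$ on $I_l$ to be nonzero. Equality in \eqref{eq:in} forces $\delta$ to vanish on $I_j\setminus J_S$. The monomial $x_jx_l$ lies in both sets, a contradiction.

(ii) Let $S$ be the support of $x_0$. Since $2\le M_s\le sm_s<s\sqrt{m_s}\,\kappa$, we can choose $L$ with
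\[
M_s<L<s\sqrt{m_s}\,\kappa\qquad\text{and}\qquad M_s+L>\Theta'.
\]
Put $\mu=1/(M_s+L-1)$ and $\nu=\mu M_s/L<\mu$. Let $p\in\R^M$ equal $L$ on $J_S$ and $M_s$ elsewhere. With $\Gamma$ from Lemma~\ref{lem:corr} and blocks indexed by $J_S$ and $J_S^c$, define
\[
G=\begin{pmatrix}(1+\mu)\big(I-\frac1{M_s}\mathbf 1\mathbf 1^T\big)&0\\0&(1-\nu)\Gamma\end{pmatrix}+\frac{\mu}{M_sL}\,pp^T.
\]
This matrix is positive semidefinite. Using $1+\mu=\mu(M_s+L)$, it can be rewritten as
\[
G=\begin{pmatrix}(1+\mu)I-\mu\mathbf 1\mathbf 1^T&\mu\mathbf 1\mathbf 1^T\\ \mu\mathbf 1\mathbf 1^T&(1-\nu)\Gamma+\nu\mathbf 1\mathbf 1^T\end{pmatrix}.
\]
Its diagonal entries equal one. Since $(1-\nu)/(L-1)=\mu+\nu$, the off-diagonal entries of the last block lie in $[-\mu,\nu]$. Any $A$ with $A^TA=G$ thus has unit columns and $1+1/\mu(A)=M_s+L>\Theta'$.

Let $\delta$ equal $-1$ on $J_S$ and $\lambda/r(\alpha)$ elsewhere, where $\lambda=L/((n-s)\kappa^2)$. By \eqref{eq:split}, its entries outside $J_S$ sum to $L$, so $p^T\delta=0$. The first expression for $G$ then shows that $\delta$ spans $\ker A$.

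The vector $\phi(x_0)+t\delta$ is nonnegative for $t\in[0,1]$, and hence feasible for both programs. The right derivative of its cost at $t=0$ is
\[
-s\sqrt{m_s}+(n-s)\lambda\kappa=-s\sqrt{m_s}+L/\kappa<0.
\]
Every solution is therefore of the form $\phi(x_0)+t\delta$ with $t\ne0$, and its linear part equals $1-t$ on $S$.
\end{proof}

Since $\sum_rC_r=m$, we have $\sqrt m/d\le\kappa\le\sqrt m$. For fixed $d$, the threshold $\Theta$ is thus of order $s^{(d+1)/2}n^{(d-1)/2}$. When $m_s\ge4d^2$ and $n\ge(d+1)s$, we have $\Theta-1>2s\sqrt m$, so \eqref{eq:old} is insufficient throughout that range. Finally, (L) recovers all $s$-sparse vectors as soon as $1+1/\mu(A)>2M_s$ \cite{DE03}, and $\Theta>2M_s$. In terms of coherence too, plain $\ell_1$-minimization has the better guarantee.

\section{Conclusions}

The paper established two sharp limits for the group-sparse relaxation of polynomial systems. For fixed degree, large sparsity and balanced coefficients, exact recovery takes $(1+o(1))N_*$ equations, and Gaussian coefficients attain this number. For $n\ge(d+1)s$, the best condition based on coherence is $1+1/\mu\ge\Theta$. Both limits are unchanged by nonnegativity constraints on the even monomials.

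Two questions remain open. One is the exact coherence threshold for $n<(d+1)s$, where we only proved sufficiency. The other is the least number of equations for the reweighted and greedy algorithms of \cite{LO13}. These perform far better than (G+) in the experiments of that paper, and our lower bounds do not cover them.

\appendix
\section{Comparison of the two Gaussian thresholds}\label{app}

We prove that $\chi(p)<\psi_d(\rho)$ for $p=\rho^d\le\rho^2$ and $0<\rho<1$.

Let $R$ be binomial with parameters $d$ and $1-\rho$, and let $a=R(1-\rho)/(d\rho)$. Then $\psi_d(\rho)=\E[1/(1+a)]$ and $\Pr(R=0)=p$. Moreover,
\[
\E[a\mid R\ge1]=\frac{(1-\rho)^2}{\rho(1-p)}\le\frac{1-\rho}{\rho(1+\rho)}.
\]
With $y=\sqrt\rho$, Jensen's inequality gives
\begin{equation}\label{eq:A1}
\frac{\psi_d(\rho)-p}{\rho(1-p)}\ge\frac{1+\rho}{1+\rho^2}\ge1+\frac{y^2(1-y^2)}{1+y^2}.
\end{equation}

The function $\zeta(t)=\sqrt{2/\pi}\int(u-t)_+^2e^{-u^2/2}\,du$ is log-concave, being a marginal of a log-concave function. Since $\zeta(0)=1$ and $\zeta'(0)=-\sqrt{8/\pi}<-3/2$, we have $\zeta(t)\le e^{-3t/2}$ for $t\ge0$. Take $t=\log(1/\rho)$. Then $t^2\le16\sinh^2(t/4)=4(1-y)^2/y$, and so
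\begin{equation}\label{eq:A2}
\frac{\chi(p)-p}{\rho(1-p)}\le\frac{\rho t^2}{1-\rho^2}+\sqrt\rho\le\frac{4y(1-y)}{(1+y)(1+y^2)}+y.
\end{equation}
The right-hand side of \eqref{eq:A1} minus that of \eqref{eq:A2} equals
\[
\frac{1-y}{(1+y)(1+y^2)}\,\big[(1-y)(1-2y)+3y^3+y^4\big].
\]
The bracket is positive for $0<y\le1/2$. For $y>1/2$, it is positive because $(1-y)(1-2y)\ge-1/8$ and $3y^3>3/8$. This proves the inequality.

\end{document}
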